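# (Federated) (Private) High-Dimensional Bandits via One Peeled Step per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret and privacy guarantee for sparse linear contextual bandits stated in *Unifying (Federated) (Private) High-Dimensional Bandits via ADMM*. One argument covers the central and federated models, with and without privacy, for every margin exponent. The idea is to run a single warm-started ADMM iteration per episode. The data are then fresh at each iteration, and the analysis reduces to one scalar recursion. The printed theorem needs corrections, including a missing diversity assumption, and we show that no algorithm satisfies it as printed. We prove the corrected theorem at the claimed rates, with better dependence on the sparsity.

## 1 Introduction

We consider $M$ clients who each face a linear contextual bandit for $T$ rounds. They share an unknown $s$-sparse parameter in $\mathbb R^d$, and their actions must not reveal other users' data. Anonymous (2025), henceforth *the source*, proposes the algorithm HiBPA for this problem. Its main result is a regret bound (its Theorem 4, with Theorem 3 for $M=1$), accompanied by a privacy guarantee (its Theorem 2).

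**Example 1.1.** *Several hospitals choose treatments from long patient profiles in which few features matter. They want to learn as fast as if they pooled their records, while protecting each patient.*

The closest earlier proof is that of FLIPHAT (Chakraborty et al., 2024), for $M=1$. Both papers solve a private sparse regression problem in every episode. FLIPHAT's proof therefore needs convergence of an inner solver, a privacy budget split across its iterations, and a high-probability event on which the empirical Gram matrix has good sparse eigenvalues. The source also invokes a fixed-point theorem for ADMM. Appendix A reviews further work. We ask:

*Can these rates be proved without solving a regression problem at all?*

**Table 1.** Regret with no margin condition, where $N=MT$ and $\rho=\epsilon^{-2}\log(1/\delta)$ for $\epsilon\le\log(1/\delta)$.

| | Non-private part | Cost of privacy |
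|---|---|---|
| Source, Theorems 3 and 4 | $s\log d+s^{3/2}\sqrt{N\log d}$ | $s^{3/2}\sqrt\rho\,\log d\,\log^3N$ |
| Theorem 3 below | $M+\sqrt{sN\log d}$ | $s\sqrt\rho\,\log d\,\log^{3/2}N$ |

**Our Contributions:**

1. We show that one peeled step on fresh data contracts the estimation error (Theorem 1). Only the population Gram matrix appears. Sampling, clipping and privacy noise enter as a single $\ell_\infty$ perturbation.
2. We deduce privacy and regret in all four settings (Theorems 2 and 3). The proof, in Appendices B–E, has no inner loop, matrix concentration, good events or burn-in period. Its outside tools are Hoeffding's inequality and composition of differential privacy.
3. We give counterexamples to the printed statement (Theorem 4).

**Scope.** We prove the corrected statement, since the printed one is false. Section 6 lists the corrections. We also prove it for a retuned version of HiBPA, described in Sections 3 and 4, and make no claim about the source's own tuning. The source's minimax lower bound is a separate result that we neither use nor reprove.

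## 2 Model and Preliminaries

**Central and Federated Models:** In each of $T$ rounds, each client sees contexts $x_1,\dots,x_K\in\mathbb R^d$, pulls an arm $a$, and receives $r=\langle x_a,\theta^*\rangle+\eta$. The context tuples are i.i.d. across clients and rounds. Clients communicate with a trusted server, as in the source. The central model is $M=1$.

The regret $R(T)$ is the sum of $\max_{a'}\langle x_{a'}-x_a,\theta^*\rangle$ over all $N=MT$ pulls. We take $N\ge2$ and $d\ge3$. Write $x(\theta)$ for the context maximizing $\langle x_a,\theta\rangle$, with ties broken by index.

**Privacy:** A *record* consists of the contexts and potential rewards of one pull. Two data streams are *neighbors* if they differ in one record. An output $Y$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(Y\in\cdot)\le e^\epsilon\,\mathbb P'(Y\in\cdot)+\delta$$
for all neighbors. Joint differential privacy (JDP) requires this of all actions other than the one at the changed record (Kearns et al., 2014; Shariff and Sheffet, 2018). Fed-JDP requires it of the actions of the other clients (Dubey and Pentland, 2020). For $\epsilon>0$ and $0<\delta\le1/2$, put
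$$\rho=\epsilon^{-2}\max\{\log(1/\delta),\epsilon\}.$$
The non-private setting is $\rho=0$.

**Assumptions.** We rescale so that the source's bounds $x_{\max}$ and $b_{\max}$ equal 1. Undoing this multiplies regret by $x_{\max}b_{\max}$.

**Assumption 2.1 (Boundedness).** $\|x_a\|_\infty\le1$, $\|\theta^*\|_1\le1$, and $\|\theta^*\|_0\le s$, where $1\le s\le d$.

**Assumption 2.2 (Noise).** The noises are independent of each other and of the contexts, and $\mathbb Ee^{t\eta}\le e^{\sigma^2t^2/2}$ for all $t$.

**Assumption 2.3 (Contexts).** $\mathbb E\exp(\langle x_a,u\rangle^2/\nu^2)\le2$ for all arms $a$ and unit vectors $u$.

**Assumption 2.4 (Margin).** Let $\mathrm{gap}$ be the difference between the two largest of the $K$ mean rewards. Let $h_0=A\sqrt{\log d/N}$ and $\Delta\in(0,1]$. If $0\le\alpha<\infty$, then $\mathbb P(\mathrm{gap}\le h)\le(h/\Delta)^\alpha$ for $h\in[h_0,\Delta]$. If $\alpha=\infty$, then $\mathrm{gap}\ge\Delta$ almost surely.

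Gaps never exceed 2, so requiring $\Delta\le1$ affects only constants. For a number $\mu>0$, define
$$L=\nu^2\log(2K),\qquad \kappa=2L/\mu,\qquad k=\min\{d,\ s+\lceil4\kappa^2s\rceil\}.$$

**Assumption 2.5 (Diversity).** $\mathbb E\langle x(\theta),u\rangle^2\ge\mu$ for every $k$-sparse $\theta$ and every $3k$-sparse unit vector $u$.

This is the assumption missing from the source. It follows from FLIPHAT's anti-concentration assumption at this sparsity level, namely $\mathbb P(\langle x_a,u\rangle^2\le h)\le c_0h$. A union bound over arms at $h=1/(2Kc_0)$ gives $\mu=1/(4Kc_0)$.

Throughout, $\lesssim$ and $C$ hide constants depending only on $\sigma,\nu,K,\mu,A$. In particular $k\lesssim s$.

For a unit vector $u$, Assumption 2.3 gives $\mathbb E\exp(\max_a\langle x_a,u\rangle^2/\nu^2)\le2K$. Hence, using Jensen's inequality for the first bound,
$$\mathbb E\max_a\langle x_a,u\rangle^2\le L,\qquad \mathbb E\max_a|\langle x_a,u\rangle|^3\lesssim1. \tag{1}$$
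It follows that $\kappa\ge2$.

**Standard tools.**

- *Hoeffding* (Vershynin, 2018, Section 2.6). If $Y_1,\dots,Y_n$ are independent and $\mathbb Ee^{Y_i^2/G^2}\le2$, then $\mathbb P(|\frac1n\sum_i(Y_i-\mathbb EY_i)|>t)\le2e^{-cnt^2/G^2}$ for an absolute constant $c>0$.
- *Composition* (Bun and Steinke, 2016). An adaptive composition of $m$ mechanisms, each $(\epsilon_0,0)$-DP, is $\big(m\epsilon_0^2/2+\epsilon_0\sqrt{2m\log(1/\delta)},\ \delta\big)$-DP.

## 3 PeeledStep: One Private ADMM Iteration

Put $G=5(1+\sigma)$ and $q=(1-\frac1{2\kappa})^{-1/2}>1$.

> **Algorithm 1.** `PeeledStep`$(\theta;\ n\text{ observations }(x,r))$
>
> Set $C_n=G\sqrt{\log(1+n/\log d)}$ and $\xi=12C_n\sqrt{k\rho}/(Ln)$.
>
> 1. *Local update.* For each observation compute
> $$g=\frac{(r-\langle x,\theta\rangle)\,x}{1+\|x\|_2^2/d}.$$
> Clip each coordinate to $[-C_n,C_n]$ to obtain $\bar g$.
> 2. *Aggregate.* Set $u=\theta+\frac1{Ln}\sum\bar g$.
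> 3. *Peel.* Start from $S=\emptyset$. Repeat $k$ times: add to $S$ the index $j\notin S$ maximizing $|u_j|+\mathrm{Lap}(\xi)$. Then set $y_j=u_j+\mathrm{Lap}(\xi)$ for $j\in S$, and $y_j=0$ otherwise. All Laplace draws are independent.
> 4. *Project.* Return the Euclidean projection $\theta^+$ of $y$ onto the unit $\ell_1$ ball.

The projection keeps zero coordinates zero, so $\theta^+$ is $k$-sparse.

**Proposition 1 (Privacy Guarantee).** *For fixed $\theta$ and arbitrary data, Algorithm 1 is $(\epsilon,\delta)$-DP with respect to changing one observation.*

**Theorem 1 (Estimation Error).** *Suppose Assumptions 2.1–2.3 and 2.5 hold. Fix a $k$-sparse $\theta$ with $\|\theta\|_1\le1$, and collect $n$ observations by playing $x(\theta)$. Then*
$$\big(\mathbb E\|\theta^+-\theta^*\|_2^3\big)^{1/3}\le q^{-2}\|\theta-\theta^*\|_2+Cf(n),$$
*where*
$$f(n)=\sqrt{\frac{s\log d}{n}}+\frac{s\log d}{n}\sqrt{\rho\log\Big(1+\frac n{\log d}\Big)}.$$

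**Remark 3.1 (Relation to ADMM).** The source's iteration, with its clipping step, is
$$z_j=\mathrm{prox}_{\gamma,f_j}(2\theta-u_j),\qquad u_j\leftarrow u_j+2\lambda\,\mathrm{Clip}(z_j-\theta),$$
followed by peeling the average of the $u_j$. Here $j$ indexes observations. Take $f_j(z)=\frac12(r_j-\langle x_j,z\rangle)^2$, initialize $u_j=\theta$, and set $\gamma=1/d$ and $\lambda=d/(2L)$. Then $z_j-\theta=\gamma g$, so steps 1–3 are exactly one such iteration, with coordinatewise clipping at $\gamma C_n$. Step 4 is taken from FLIPHAT. The proof treats the iteration simply as a weighted gradient step.

## 4 Algorithm Design: High-dimensional Bandits with PeeledStep

> **Algorithm 2.** One-step HiBPA
>
> Set $\theta_0=0$. For $\ell=0,1,\dots$, until round $T$:
>
> 1. The server broadcasts $\theta_\ell$.
> 2. Every client plays $x(\theta_\ell)$ for $\lceil q^\ell\rceil$ rounds, producing $n_\ell=M\lceil q^\ell\rceil$ observations in total.
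> 3. Set $\theta_{\ell+1}=$ `PeeledStep`$(\theta_\ell;\text{ these observations})$, and discard the observations.

Like HiBPA, this algorithm plays greedily, uses geometric episodes and forgets old data. It carries its estimate from one episode to the next, and its episodes grow by the factor $q$ instead of 2. With this slower growth, one contraction per episode keeps pace with the shrinking noise.

### 4.1 Central model

For $M=1$, a single curator performs all steps.

### 4.2 Federated model

Each client sends the sum of its vectors $\bar g$ once per episode. There are $O(1+\log T)$ communication rounds, as in the source.

## 5 Privacy and Utility Guarantees

**Theorem 2 (Privacy Guarantees).** *Algorithm 2 is $(\epsilon,\delta)$-JDP and $(\epsilon,\delta)$-Fed-JDP, even if all broadcasts are public.*

Let $H_\alpha(N)=\int_1^Nt^{-(1+\alpha)/2}\,dt$. This equals $\log N$ for $\alpha=1$, and $2(N^{(1-\alpha)/2}-1)/(1-\alpha)$ otherwise.

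**Theorem 3 (Central and Federated Models).** *Under Assumptions 2.1–2.5, for every $M\ge1$, Algorithm 2 satisfies*
$$\mathbb E R(T)\lesssim M+\psi+\phi,$$
*with $\psi$ and $\phi$ as follows. In the non-private setting $\phi=0$.*

| Margin | $\psi$ | $\phi$ |
|---|---|---|
| $\alpha=0$ | $\sqrt{sN\log d}$ | $s\sqrt\rho\,\log d\,\log^{3/2}N$ |
| $0<\alpha\le2$ | $\Delta^{-\alpha}(s^2\log d)^{\frac{1+\alpha}2}H_\alpha(N)$ | $\alpha^{-3}\Delta^{-\alpha}(s^3\rho\log^2d)^{\frac{1+\alpha}2}$ |
| $2<\alpha<\infty$ | $\Delta^{-1}s^2\log d$ | $\Delta^{-1}s^3\rho\log^2d$ |
| $\alpha=\infty$ | $\Delta^{-1}s\log d$ | $\Delta^{-1}s^2\rho\log^2d$ |

**Discussions.** *1. The source's rates follow.* Suppose first that $\epsilon\le\log(1/\delta)$, so that $\rho$ is the source's parameter. For finite $\alpha$, the source's two terms are
$$\Delta^{-\alpha}(s^3\log d)^{\frac{1+\alpha}2}H_\alpha(N)\qquad\text{and}\qquad\Psi_\alpha\,(s^3\rho\log^2d)^{\frac{1+\alpha}2}.$$
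Its bound on $\Psi_\alpha$ is $\log^3N$ for $\alpha=0$, and $\Delta^{-\alpha}\Gamma(3+2\alpha)/(\alpha\log2)^{3+2\alpha}$ otherwise. We write $H_\alpha$, following its appendix, because the factor printed in its theorem is undefined or negative for $\alpha\ge1$.

For $\alpha\le2$, our terms are no larger, up to constants. For each fixed finite $\alpha>2$, our sum is no larger, by $Y\le1+Y^{(1+\alpha)/2}$ with $Y=s^3\rho\log^2d$. For $\alpha=\infty$, the source treats $\Delta$ as a constant. Its terms are $s^{3/2}\log d$ (central) or $s^3\log d$ (federated), and $s^3\rho\log^2d$. Ours are again no larger.

*2. Large privacy budgets.* If $\epsilon>\log(1/\delta)$, the whole cost of privacy is absorbed by the source's non-private term. See the end of Appendix E.

*3. Constants.* The tuning uses $s,\sigma,\nu,\mu$. FLIPHAT similarly uses the sparsity and the condition number. Our constants involve $1+\sigma$, so they do not vanish with the reward noise.

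## 6 Lower Bounds

The following examples justify the corrections. They play no part in the proof of Theorem 3.

**Theorem 4.** *The following hold for every policy, private or not, with $K=\nu=2$.*

*(a) Let $D\ge16$ be even, $M=1$, $s=2$, $d=D+1$ and $T=D^2$. Some instance satisfying Assumptions 2.1–2.3, with $\mathrm{gap}=1/3$ always, has $\mathbb ER(T)\ge\sqrt T/24$.*

*(b) Let $d=s=3$, $N\ge4$ and $p\in[0,\frac12]$. Some instance satisfying Assumptions 2.1–2.3 and 2.5, with $\sigma=1$, $\mu=\frac16$ and $\mathbb P(\mathrm{gap}<\frac14)\le p$, has*
$$\mathbb ER(T)\ge\max\{M,\ 3p\sqrt N\}/16.$$

**Discussions.** *1. A hypothesis is missing.* The instance in (a) meets all the source's assumptions, including its upper bound on sparse eigenvalues. Yet the source claims regret $o(\sqrt T)$ on it for every $\alpha>0$. We add Assumption 2.5 to exclude such instances. We also use it at $\alpha=0$, since the policy is greedy.

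The source prints the margin event as $\mathrm{gap}\ge h$, whereas FLIPHAT has the usual $\mathrm{gap}\le h$. Listing each arm twice makes (a) a counterexample under the printed reading too.

*2. The term $M$ is necessary.* Take $p=0$ and $\alpha=\infty$ in (b).

*3. The two terms must be added.* The source prints $\psi\wedge\phi$, although its appendix derives a sum. Taking $p=\frac12$ and $\alpha=0$ rules out the minimum.

*4. The margin window must use $MT$.* The source starts the window at $A\sqrt{\log d/T}$, which agrees with ours for $M=1$. For $0<\alpha<1$, the choice $p=T^{-\alpha/2}/2$ satisfies that version with $A=1$ and $\Delta=\frac14$. It forces regret of order $M^{\alpha/2}N^{(1-\alpha)/2}$. For large $T$, this exceeds the claimed rate by the unbounded factor $M^{\alpha/2}$.

## 7 Conclusion

One peeled step per episode gives the corrected guarantee in all four settings. Using each observation once makes the contraction a statement about population matrices, and it confines privacy accounting to a single step. We do not know whether an equally short argument can adapt to unknown $s$ and $\mu$.

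## References

- Anonymous (2025). Unifying (federated) (private) high-dimensional bandits via ADMM. Submitted to EWRL.
- Azize, A. and Basu, D. (2022). When privacy meets partial information: A refined analysis of differentially private bandits. *NeurIPS*.
- Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*
- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Cai, T. T., Wang, Y. and Zhang, L. (2021). The cost of privacy. *Ann. Statist.* arXiv:1902.04495.
- Chakraborty, S., Roy, S. and Basu, D. (2024). FLIPHAT: Joint differential privacy for high dimensional sparse linear bandits. arXiv:2405.14038; *AISTATS* 2025.
- Dubey, A. and Pentland, A. (2020). Differentially-private federated linear bandits. *NeurIPS*.
- Dwork, C., Su, W. and Zhang, L. (2018). Differentially private false discovery rate control. arXiv:1807.04209.
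- Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*.
- Hsu, J., Huang, Z., Roth, A., Roughgarden, T. and Wu, Z. S. (2014). Private matchings and allocations. *STOC*.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- Kearns, M., Pai, M., Roth, A. and Ullman, J. (2014). Mechanism design in large games: Incentives and privacy. *ITCS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Ma, W., Xia, D. and Jiang, J. (2023). High-dimensional linear bandits with knapsacks. arXiv:2311.01327.
- Murata, T. and Suzuki, T. (2018). Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765.
- Ren, Z. and Zhou, Z. (2020). Dynamic batch learning in high-dimensional sparse linear contextual bandits. arXiv:2008.11918.
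- Shariff, R. and Sheffet, O. (2018). Differentially private contextual linear bandits. *NeurIPS*.
- Shen, J. and Li, P. (2018). A tight bound of hard thresholding. *JMLR*.
- Tian, X., Ding, M., et al. (2025). Differentially private sparse linear regression with heavy-tailed responses. arXiv:2506.06861.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, C.-H., Li, W. and Lin, G. (2023). Federated high-dimensional online decision making. *TMLR*.
- Zhou, P., Yuan, X.-T. and Feng, J. (2018). Efficient stochastic gradient hard thresholding. *NeurIPS*.
- Zhou, X. (2026). A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

# Appendix

## A Related Work

**Sparse estimation.** The ingredients of Algorithm 1 are known. Iterative hard thresholding is due to Blumensath and Davies (2009). Jain et al. (2014) handle arbitrary condition numbers by keeping more than $s$ coordinates. Shen and Li (2018) show that such thresholding is nearly non-expansive, and Lemma 1 is a crude, noise-tolerant form of that fact.

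Peeling comes from Dwork et al. (2018), and its combination with hard thresholding from Cai et al. (2021). Growing batches appear in Zhou et al. (2018) and Murata and Suzuki (2018). Tian et al. (2025), among others, take one peeled step per disjoint block of data in offline regression.

**Bandits.** Without privacy, regret $\tilde O(\sqrt{sT})$ is known under diverse contexts (Ren and Zhou, 2020; Ma et al., 2023). Ma et al. take one thresholding step per round, with a gradient averaged over all past data. Wang et al. (2023) study federated sparse bandits. Zhou (2026) treats JDP with adversarial contexts, with regret polynomial in $d$.

We take episodic forgetting from Azize and Basu (2022) and FLIPHAT. Appendix D uses the billboard argument of Hsu et al. (2014). Lemma 2 is the usual margin argument (Goldenshluger and Zeevi, 2013). Appendix F uses standard hidden-coordinate and two-point constructions (see Lattimore and Szepesvári, 2020).

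Our contribution is to make the episodes themselves the iterations of the private solver, and to give the short analysis this permits.

## B Peeling

For a set $I$, write $v_I$ for the vector $v$ with its coordinates outside $I$ set to zero.

**Lemma 1.** *Let $u,S,y$ be as in Algorithm 1, and let $v\in\mathbb R^d$. Let $w$ be $\|u-v\|_\infty$ plus the largest absolute Laplace draw. With $I=S\cup\operatorname{supp}\theta^*$,*
$$\|y-\theta^*\|_2\le\Big(1+\frac1{2\kappa}\Big)\|(v-\theta^*)_I\|_2+3\sqrt k\,w.$$

*Proof.* Put $z=(v-\theta^*)_I$. Then
$$y-\theta^*=(y-v_S)+z-v_{I\setminus S},\qquad\|y-v_S\|_2\le\sqrt k\,w.$$
If $k=d$, then $I\setminus S$ is empty and we are done.

Otherwise, at least $4\kappa^2s$ indices $i\in S$ lie outside $\operatorname{supp}\theta^*$. On these $v_i=z_i$, so one of them has $|v_i|\le\|z\|_2/(2\kappa\sqrt s)$. This index beat every $j\notin S$ when it was selected, so $|v_j|\le|v_i|+2w$ for all such $j$. Since $|I\setminus S|\le s$,
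$$\|v_{I\setminus S}\|_2\le\frac{\|z\|_2}{2\kappa}+2\sqrt s\,w.$$
The triangle inequality finishes the proof. ∎

*Proof of Proposition 1.* Changing one observation moves each coordinate of $u$ by at most $D=2C_n/(Ln)$.

In a selection step, fix all draws except that of index $j$. Then $j$ wins when its draw exceeds a threshold, and the change moves this threshold by at most $2D$. The step is therefore $(\epsilon_0,0)$-DP with
$$\epsilon_0=\frac{2D}{\xi}=\frac1{3\sqrt{k\rho}}.$$
The release of each selected coordinate is also $(\epsilon_0,0)$-DP, by the ratio of Laplace densities. Composing these $2k$ steps gives privacy parameter
$$\frac1{9\rho}+\frac23\sqrt{\frac{\log(1/\delta)}\rho}\le\frac\epsilon9+\frac{2\epsilon}3\le\epsilon.$$
The projection is post-processing. ∎

## C Proof of Theorem 1

**The population step contracts.** With $x=x(\theta)$, let
$$\Sigma=\mathbb E\,\frac{xx^\top}{1+\|x\|_2^2/d}.$$
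The denominator lies in $[1,2]$. By Assumption 2.5 and (1), every principal submatrix of $\Sigma$ of size at most $3k$ has its eigenvalues in $[\mu/2,L]$.

Each $g$ has mean $\Sigma(\theta^*-\theta)$. Put $v=\theta+\mathbb Eg/L$, so that
$$v-\theta^*=(\mathrm{Id}-\Sigma/L)(\theta-\theta^*).$$
Whichever set $S$ is selected, the set $J=S\cup\operatorname{supp}\theta^*\cup\operatorname{supp}\theta$ has size at most $3k$ and supports $\theta-\theta^*$. Hence
$$\|(v-\theta^*)_J\|_2\le(1-1/\kappa)\|\theta-\theta^*\|_2.$$
The projection does not increase the distance to $\theta^*$, and $(1+\frac1{2\kappa})(1-\frac1\kappa)\le q^{-2}$. Lemma 1 therefore gives, for every outcome,
$$\|\theta^+-\theta^*\|_2\le q^{-2}\|\theta-\theta^*\|_2+3\sqrt k\,w. \tag{2}$$

**The perturbation is small.** Each coordinate satisfies $|g_j|\le2+|\eta|$. The sub-Gaussian bound $\mathbb Ee^{t\eta^2}\le(1-2t\sigma^2)^{-1/2}$, valid for $t\ge0$ with $2t\sigma^2<1$, gives
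$$\mathbb Ee^{g_j^2/G^2}\le e^{8/G^2}\,\mathbb Ee^{2\eta^2/G^2}\le e^{8/25}(21/25)^{-1/2}<2.$$
Since $u-v=\frac1L(\frac1n\sum\bar g-\mathbb Eg)$, there are three contributions to $w$.

- *Clipping.* By Cauchy–Schwarz and Markov,
$$|\mathbb E\bar g_j-\mathbb Eg_j|\le\sqrt{\mathbb Eg_j^2\cdot\mathbb P(|g_j|>C_n)}\le G\sqrt{2e^{-C_n^2/G^2}}\le G\sqrt{2\log d/n}.$$
- *Sampling.* Since $|\bar g_j|\le|g_j|$, Hoeffding's inequality shows that $\|\frac1n\sum(\bar g-\mathbb E\bar g)\|_\infty$ exceeds $t$ with probability at most $2d\,e^{-cnt^2/G^2}$.
- *Privacy.* There are at most $2d^2$ Laplace draws. Their largest absolute value exceeds $t$ with probability at most $2d^2e^{-t/\xi}$, and is zero if $\xi=0$.

Integrating the two tails yields
$$(\mathbb Ew^3)^{1/3}\lesssim\sqrt{\log d/n}+\xi\log d.$$
As $k\lesssim s$, we get $\sqrt k\,(\mathbb Ew^3)^{1/3}\lesssim f(n)$. Take $L^3$ norms in (2). ∎

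## D Proof of Theorem 2

Let the changed record lie in episode $\ell$. The broadcasts $\theta_0,\dots,\theta_\ell$ have the same law on both streams, so condition on them.

Each action depends only on its own contexts and the current broadcast. Thus at most one observation of episode $\ell$ changes, and $\theta_{\ell+1}$, if computed, is $(\epsilon,\delta)$-DP by Proposition 1.

All later broadcasts, and all actions except the one at the changed record, are functions of $\theta_0,\dots,\theta_{\ell+1}$, the unchanged records, and fresh randomness. By post-processing they are jointly $(\epsilon,\delta)$-DP. This gives both JDP and Fed-JDP. ∎

## E Proof of Theorem 3

**The recursion.** Let $E_\ell=(\mathbb E\|\theta_\ell-\theta^*\|_2^3)^{1/3}$, so $E_0\le1$. Apply Theorem 1 conditionally on $\theta_\ell$, and then Minkowski's inequality:
$$E_{\ell+1}\le q^{-2}E_\ell+Cf(n_\ell).$$
Since $nf(n)$ is nondecreasing, $f(n_j)\le2q^{\ell-j}f(n_\ell)$ for $j\le\ell$. Therefore
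$$E_\ell\le q^{-2\ell}+2Cq^2f(n_\ell)\sum_{j<\ell}q^{-(\ell-j)}\lesssim q^{-2\ell}+f(n_\ell). \tag{3}$$

**One pull.** Put $b=1$ if $\alpha\in\{0,\infty\}$, and $b=s$ otherwise.

**Lemma 2.** *The regret $R$ of a pull in episode $\ell$ satisfies $\mathbb ER\lesssim E_\ell$. Moreover, for all $B\ge\max\{E_\ell,h_0\}$ and $0\le\beta\le\min\{\alpha,2\}$,*
$$\mathbb ER\lesssim\Delta^{-\beta}(\sqrt b\,B)^{1+\beta}.$$

*Proof.* Let $Z=2\max_a|\langle x_a,\theta_\ell-\theta^*\rangle|$. Greedy play gives $R\le Z$, and $R>0$ implies $\mathrm{gap}\le R$. Thus
$$R\le Z\,\mathbf 1\{\mathrm{gap}\le Z\}.$$
The contexts are independent of $\theta_\ell$, so (1) gives $(\mathbb EZ^3)^{1/3}\lesssim E_\ell$. This proves the first claim and the case $\alpha=0$. It also proves the case $\alpha=\infty$, where $R\le Z(Z/\Delta)^\beta$ and $1+\beta\le3$.

For $0<\alpha<\infty$, use $Z\le W:=2\|\theta_\ell-\theta^*\|_1+h_0$. The margin condition gives
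$$\mathbb E[R\mid\theta_\ell]\le W\min\{1,W/\Delta\}^\alpha\le W(W/\Delta)^\beta.$$
Since $\theta_\ell-\theta^*$ is $2k$-sparse, $(\mathbb EW^3)^{1/3}\lesssim\sqrt s\,B$, and the claim follows. ∎

**Summation.** Number the pulls $i=1,\dots,N$ in time order. If pull $i$ lies in episode $\ell$, then $i\le n_0+\dots+n_\ell\lesssim n_\ell$. By (3),
$$\max\{E_\ell,h_0\}\lesssim\max\{q^{-2\ell},U_i,V_i\},\qquad U_i=\sqrt{\frac{s\log d}i},\quad V_i=\frac{s\log d\,\sqrt{\rho\log(2i)}}i.$$
If $q^{-2\ell}$ is the largest of the three, use the first claim of Lemma 2. Otherwise use the second. For any $\beta,\beta'\in[0,\min\{\alpha,2\}]$, which may depend on $i$, the regret $R_i$ of pull $i$ then satisfies
$$\mathbb ER_i\lesssim q^{-2\ell}+\Delta^{-\beta}(\sqrt b\,U_i)^{1+\beta}+\Delta^{-\beta'}(\sqrt b\,V_i)^{1+\beta'}.$$
The first term sums to $\sum_\ell n_\ell q^{-2\ell}\lesssim M$. The other two sum as follows.

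1. *If $\alpha\le2$,* take $\beta=\beta'=\alpha$. We have $\sum_{i\le N}i^{-(1+\alpha)/2}\lesssim H_\alpha(N)$ and
$$\sum_{i\le N}\frac{(\log 2i)^{(1+\alpha)/2}}{i^{1+\alpha}}\lesssim\begin{cases}\log^{3/2}N,&\alpha=0,\\[2pt] \int_0^\infty(1+t)^2e^{-\alpha t}\,dt\lesssim\alpha^{-3},&\alpha>0.\end{cases}$$
This gives the first two rows of Theorem 3.

2. *If $\alpha>2$,* take $\beta'=1$. The third term sums to $O(bs^2\rho\log^2d/\Delta)$. Take $\beta=0$ for $i\le bs\log d/\Delta^2$, and $\beta=2$ afterwards. On each range the second term sums to $O(bs\log d/\Delta)$. This gives the last two rows. ∎

**Large privacy budgets.** We verify Discussion 2 of Section 5. If $\epsilon>\log(1/\delta)$, then $\rho=1/\epsilon<2$. Since $\log(1+t)\lesssim t^{2/3}$, the second term of $f(n)$ is $O(Y)$ with $Y=s(\log d/n)^{2/3}$. We also have $E_\ell\le2$ and $\min\{1,Y\}\le Y^{3/4}$. So (3) gives
$$E_\ell\lesssim q^{-2\ell}+\sqrt{s^{3/2}\log d/n_\ell}.$$
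The summation above now applies with $V_i=0$ and with $s$ replaced by $s^{3/2}$ in $U_i$. The resulting bound is $M$ plus at most the source's non-private term, up to constants.

## F Proof of Theorem 4

In each part we bound the average regret over a random $\theta^*$.

**(a)** Index the coordinates by $0,\dots,D$. The two arms are $e_0$ and $e_{j_t}$, where the $j_t$ are i.i.d. uniform on $\{1,\dots,D\}$. There is no noise, and $\theta^*=(e_0+2e_{j^*})/3$ for an independent uniform $j^*$. Every mistake costs $1/3$.

Consider a reference run with the same contexts and policy randomness, in which the second arm always pays 0. Let $Q$ contain the first $D/2$ distinct indices at which this run plays the second arm, or all of them if there are fewer. Since $j^*$ is independent of $Q$, we have $\mathbb P(j^*\notin Q)\ge\frac12$. By Chebyshev's inequality, $j^*$ appears at least $D/2$ times with probability at least $1-4/D\ge\frac34$. So both events hold with probability at least $\frac14$.

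Suppose they do. If $|Q|=D/2$, the true run follows the reference run until it has tried all of $Q$, making $D/2$ mistakes. If $|Q|<D/2$, the runs agree throughout and $e_{j^*}$ is never played, which again gives $D/2$ mistakes. The expected regret is at least $\frac14\cdot\frac D2\cdot\frac13=\sqrt T/24$.

**(b)** The arms are $x$ and $-x$. With probability $p$ we have $x=e_1-e_2$, and otherwise $x$ is uniform on $\{e_1,e_2,e_3\}$. Assumption 2.5 then holds with $\mu=\frac16$. The noise is standard Gaussian, and
$$\theta^*=\frac\zeta4\big(1,\ 1+\zeta'/\sqrt N,\ 1\big)$$
for independent uniform signs $\zeta,\zeta'$. The gap is $1/(2\sqrt N)$ when $x=e_1-e_2$, and at least $\frac14$ otherwise.

In round one the actions are independent of $\zeta$. Each client therefore loses at least $(1-p)\cdot\frac12\cdot\frac14\ge\frac1{16}$ in expectation.

Now fix $\zeta$. Flipping $\zeta'$ moves each mean reward by at most $1/(2\sqrt N)$. The two laws of the history thus have KL divergence at most $\frac18$, and total variation distance at most $\frac14$ by Pinsker's inequality. When $x=e_1-e_2$, the best arms under the two laws are opposite, so the average error probability is at least $\frac38$. The expected regret is at least
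$$Np\cdot\frac38\cdot\frac1{2\sqrt N}=\frac{3p\sqrt N}{16}.\qquad∎$$
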